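# What Does a Good Fit Certify in Causal Component Analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Component Analysis (CauCA) recovers latent variables with a known causal graph from nonlinear mixtures observed under interventions. Its identifiability theory concerns models that reproduce the data distributions exactly, whereas estimation returns models whose likelihood is only nearly optimal. We ask which latent variables all nearly optimal models recover when no bounds are placed on the mixing or the mechanisms. The answer is a graphical dichotomy that differs from the exact theory. Under sufficiently informative imperfect interventions, a variable is recovered from its learned component if and only if it is a root or has an unconfounded child. If one perfect intervention per node is added, the condition becomes that the node is not surrounded. When the criterion fails, no number of imperfect interventions helps: there are smooth models whose likelihood tends to the optimum while the learned component loses all predictive value. In particular, identification from one perfect intervention per node is unstable for every non-empty graph. So is nonlinear ICA from $d-1$ interventions, and nonparametric ICA from any number of environments in which all sources may change. The proofs show that diffeomorphisms can imitate randomized encoders, and build spurious solutions from one-time pads routed along back-door paths.

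## 1 Introduction

Independent Component Analysis (ICA) seeks independent latent variables behind observed mixtures. For nonlinear mixtures this is impossible from one distribution [11], but possible from several [10, 12]. Wendong et al. [24] extended the problem to latent variables related by a known causal graph, and called it Causal Component Analysis (CauCA). They proved that one perfect intervention per node identifies every component up to rescaling, whatever the graph. For $d$ independent components, $d-1$ interventions suffice.

These theorems, and later nonparametric ones [13, 17, 22, 23, 27], compare models with equal distributions. An estimator only makes the distributions close. The experiments of [24, Fig. 4] accordingly report two quantities, the log-likelihood gap to the true model and the correlation with the true components. We ask when the first controls recovery: *for which nodes of the known graph does a vanishing likelihood gap guarantee that the learned component determines the true one?*

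Fig. 1 shows what can go wrong. Round the true variables to elements $C_1,\dots,C_4$ of a large cyclic group. Node 1 draws a uniform key, node 2 stores its value plus the key, and node 3 carries the key to node 4. Node 4 can decrypt $C_2$ and respond to it correctly. This model has the right graph and reacts correctly to interventions, yet its second variable is independent of the truth. We show that it can be approximated by an ordinary CauCA model with scalar variables, positive analytic densities and a diffeomorphic encoder.

```
                Y1 = (C1, key)
                 ↙          ↘
      Y2 = C2 + key        Y3 = (C3, key)
                 ↘          ↙
                   Y4 = C4
```
*Figure 1: **A spurious solution on the diamond graph.** The key reaches node 4 along the back-door path $2\leftarrow1\to3\to4$.*

The construction needs a way around node 2. Our main theorem shows that, once the interventions are informative enough, such routes are the only obstruction.

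**Structure and Contributions.** After preliminaries (§2), we define certification by a good fit (§3) and characterize it (§4). We close with related work (§5) and a discussion (§6). Proofs are in the appendix. The main contributions are:

- A necessary and sufficient graphical criterion for certification under single-node interventions (Thm. 4.2, Cor. 4.3), with an error bound that depends on neither the dimension nor the mixing (Prop. 4.4).
- A characterization of the misspecified graphs that fit the data arbitrarily well (Prop. 4.7).
- For ICA, a criterion for arbitrary multi-node targets (Prop. 4.8), and a proof that the model with unrestricted targets can approximate any finite family of continuous positive densities (Prop. 4.9).

## 2 Preliminaries

**Notation.** Let $G$ be a directed acyclic graph (DAG) on $[d]=\{1,\dots,d\}$, with $d\ge2$. We write $\mathrm{pa}(i)$, $\mathrm{ch}(i)$ and $\mathrm{anc}(i)$ for the parents, children and proper ancestors of $i$. An overline adds $i$ itself. The *family* of $i$ is $F_i=\overline{\mathrm{pa}}(i)$, and

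$$\overline{\mathrm{sur}}(i)=\bigcap_{c\in\overline{\mathrm{ch}}(i)}F_c .$$

Node $i$ is *surrounded* [21] if $\overline{\mathrm{sur}}(i)\neq\{i\}$, that is, if some parent of $i$ is also a parent of every child of $i$. A child $c$ of $i$ is *unconfounded* if every directed path from $\mathrm{anc}(i)$ to $c$ passes through $i$.

**Separation.** A set of nodes is *ancestral* in a DAG $H$ if it contains the $H$-parents of its members. Let $\mathrm{An}_H(B)$ be the smallest ancestral set containing $B$. The *moral graph* of an ancestral set $N$ joins two nodes if both lie in the $H$-family of some member of $N$.

We say that $B$ *separates* $B_1$ from $B_2$ in $H$ if $B$ meets every path from $B_1$ to $B_2$ in the moral graph of $N=\mathrm{An}_H(B_1\cup B_2)$. A single node counts as a path. In that case, every $W$ whose density factorizes according to $H$ satisfies [14]

$$W_{B_1}\perp\!\!\!\perp W_{B_2}\mid W_{B\cap N}.\tag{1}$$

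**Causal Bayesian networks and interventions.** There are regimes $k=0,\dots,K$ with targets $\tau_k\subseteq[d]$, where $\tau_0=\emptyset$. A causal Bayesian network (CBN) has densities

$$p^k(z)=\prod_{j}p^k_j(z_j\mid z_{\mathrm{pa}(j)}),\qquad p^k_j=p^0_j\ \text{ for } j\notin\tau_k .$$

Mechanisms of real variables are assumed jointly continuous and strictly positive. Some interventions may be *declared perfect*, meaning that their intervened mechanisms are required not to depend on the parents. The others are unconstrained, and we call them *imperfect*. The targets and declarations form the *design*.

## 3 Problem Setting

The ground truth is a CBN for $Z\in\mathbb R^d$, observed through $X=f(Z)$ for an unknown $C^1$-diffeomorphism $f$ of $\mathbb R^d$. The graph and the design are known.

**Definition 3.1 (Fit).** A *fit* is a $C^1$-diffeomorphism $f'$ of $\mathbb R^d$ together with a CBN $(q^k)$ that has the same graph and design. Its representation is $W=\varphi(Z)$, where $\varphi=f'^{-1}\circ f$. Its *gap* is

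$$\Delta=\sum_{k=0}^K\mathrm{KL}\big(f_*p^k\,\|\,f'_*q^k\big).$$

A sequence of fits is *good* if its gaps tend to zero.

The gap is the population excess loss of the likelihood objective in [24, §5]. We call a fit *smooth* if $\varphi$ is $C^\infty$, all its mechanisms are real-analytic, and $\partial_{w_j}\log(q_j^k/q_j^0)\ne0$ almost everywhere whenever $j\in\tau_k$. The last condition is the interventional discrepancy assumption of [24].

We measure recovery by the error of the best nonlinear regression. For $h\in L^2(p^0)$ and a random variable $V$, put

$$\mathrm{err}(h\mid V)=\big\|h(Z)-\mathbb E[h(Z)\mid V]\big\|_{L^2},\qquad Z\sim p^0 .$$

**Definition 3.2 (Certifying and losing).** Let $i\in[d]$ and $A\subseteq[d]$.

- $A$ *certifies* $Z_i$ if $\mathrm{err}(h\mid W_A)\to0$ along every good sequence, for every bounded Borel function $h$ of $z_i$.
- $A$ *loses* $Z_i$ if there is a good sequence of smooth fits along which
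$$\liminf\ \mathrm{err}(h\mid W_A)\ \ge\ \mathrm{err}(h\mid Z_{A\setminus\{i\}})\qquad\text{for all }h\in L^2(p^0).$$

For $A=\{i\}$ we simply call $Z_i$ *certified* or *lost*.

The two properties exclude each other because $p^0>0$. If $Z_i$ is lost, then $\mathbb E[h(Z)\mid W_i]\to\mathbb E\,h(Z)$ for every $h$. Thus even the best transformation of $W_i$ has vanishing correlation with any fixed function of the true variables.

The fits witnessing a loss are themselves admissible ground truths. With $n$ samples per regime, their sample law is at divergence $n\Delta$ from the true one. No test can therefore distinguish them from the truth when $\Delta\ll1/n$.

## 4 Theory

We treat general graphs in §4.1 and the empty graph in §4.2.

### 4.1 Certification in CauCA

Let $r_k=p^k(Z)/p^0(Z)$. A target set $\tau$ *reveals* $Z_i$ if $Z_i$ is almost surely a Borel function of $(r_k)_{k:\tau_k=\tau}$.

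**Single-node interventions.** Suppose $|\tau_k|=1$ for all $k\ge1$. The positive results use the following condition on the ground truth. The negative results do not need it.

**Assumption 4.1 (Revealing interventions at $i$).** For each $c\in\overline{\mathrm{ch}}(i)$, the target $\{c\}$ reveals $Z_i$.

For example, suppose $Z_c$ is a function of its parents plus standard Gaussian noise $\varepsilon$. Adding $b(z_{\mathrm{pa}(c)})$ to that function gives the log-ratio $\ell_b=b\varepsilon-b^2/2$. Then $\varepsilon=\ell_1+\frac12$, and $z_j=\ell_1+\ell_{z_j}-\ell_{z_j+1}$ for each parent $j$. Changes of intercept and slope therefore reveal the whole family of $c$. After Prop. 4.4 we show that the assumption can be met for every observational model.

Let $T$ be the set of nodes with a declared perfect intervention, and let $H$ be $G$ with all arrows into $T$ deleted. The families $F_c$ always refer to $G$.

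**Theorem 4.2.** *Let $i\in[d]$ and $A\subsetneq[d]$. Consider the following criterion in each of two cases.*

*(i) If $i\notin T$, the criterion is that $A$ separates $F_i$ from $F_c$ in $H$ for some $c\in\overline{\mathrm{ch}}(i)$.*

*(ii) If $i$ has exactly one declared perfect intervention and $A$ is ancestral in $H$, the criterion is*
$$A\ \supseteq\bigcap_{c\in\overline{\mathrm{ch}}(i)}\mathrm{An}_H(F_c).$$

*If the criterion and Asm. 4.1 hold, then $A$ certifies $Z_i$. If the criterion fails, then $A$ loses $Z_i$, for every ground truth and any number of imperfect interventions.*

In case (ii) the set $\{i\}$ is always ancestral in $H$, and every set is ancestral if $T=[d]$. The two standard designs give the following.

**Corollary 4.3.** *Suppose Asm. 4.1 holds at $i$.*

*(i) If no intervention is declared perfect, then $Z_i$ is certified if and only if $i$ is a root or has an unconfounded child.*

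*(ii) If every node has exactly one declared perfect intervention, then $A$ certifies $Z_i$ if and only if $A\supseteq\overline{\mathrm{sur}}(i)$.*

*Whenever certification fails in (i) or (ii), the set in question loses $Z_i$.*

Exact fits behave differently. If $\Delta=0$, Asm. 4.1 makes $Z_i$ a function of $W_{F_c}$ for each $c\in\overline{\mathrm{ch}}(i)$. Since $W$ has a positive density, $Z_i$ is then a function of $W_{\overline{\mathrm{sur}}(i)}$. This is the known surrounded-node ambiguity [13, 21]. With one perfect intervention per node, [24, Thm. 4.2(ii)] reduces it to $W_i$ alone.

By Cor. 4.3, both guarantees weaken for approximate fits. With perfect interventions, the surrounded-node ambiguity returns. With imperfect ones, it is replaced by a back-door condition, and there need not be a smallest certifying set. In the diamond, both $\{1,2\}$ and $\{2,3\}$ certify $Z_2$, but their intersection loses it.

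Table 1 shows a further consequence for experimental design. A perfect intervention on node 2 does not certify $Z_2$. A perfect intervention on node 3 does, because node 3 can then no longer relay a key.

*Table 1: **Certification in the diamond of Fig. 1**, under Asm. 4.1. In every row, all exact fits recover $Z_2$ from $W_2$.*

| Declared perfect interventions | $Z_2$ | $Z_4$ |
|---|---|---|
| none | lost | lost |
| one on node 2 | lost | lost |
| one on node 3 | certified | lost |
| one on every node | certified | lost |
| two on node 4, with injective ratio | lost | certified |

The next result supplies the last entry and an error bound. For a set $I$ of regimes, let
$$\Pi_I=\Big(p^k(Z)\Big/\sum_{l\in I}p^l(Z)\Big)_{k\in I}$$
be the output of the Bayes classifier between them.

**Proposition 4.4.** *(i) If two declared perfect interventions on $i$ have an injective density ratio, then $Z_i$ is certified.*

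*(ii) Suppose $T=\emptyset$ and $A$ separates $F_i$ from $F_c$. For $j\in\{i,c\}$, let $I_j$ consist of regime $0$ and some regimes with target $j$. Suppose $h(Z_i)=u_j(\Pi_{I_j})$, where $u_j$ maps the probability simplex to $[0,1]$ and is $L$-Lipschitz for the $\ell^1$ norm. Then every fit satisfies*
$$\mathrm{err}(h\mid W_A)\le(3\sqrt2\,L+2)\sqrt\Delta .$$

For any observational model and any continuous, strictly increasing $h:\mathbb R\to(0,1)$, there are interventions for which $L$ is an absolute constant. Let $\Psi$ be the conditional distribution function of a node given its parents, evaluated at the node. Let $a\in[0,1]$ be a continuous function of the parents. Then
$$1+\tfrac a2\cos2\pi\Psi,\qquad 1+\tfrac a2\sin2\pi\Psi$$
are likelihood ratios of valid interventions, and $a$ is a Lipschitz function of the pair. At a child of $i$, take $a=h(z_i)$. At $i$, take $a=\mathbb E[h(Z_i)\mid z_{\mathrm{pa}(i)}]$ and add the ratio $1+\frac12(h(z_i)-a)$. All these ratios lie in $[\frac12,\frac32]$, so they are Lipschitz functions of the classifier output.

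Some assumption like Asm. 4.1 is unavoidable, because only functions of the likelihood ratios can be certified.

**Proposition 4.5.** *For every ground truth, every design (multi-node targets included) and every $A\subsetneq[d]$, some good sequence of smooth fits satisfies*
$$\liminf\ \mathrm{err}(h\mid W_A)\ge\mathrm{err}(h\mid r_1,\dots,r_K)\qquad\text{for all }h\in L^2(p^0).$$

This settles when the main theorem of [24] is stable.

**Corollary 4.6.** *Suppose the interventions consist of one declared perfect intervention per node. Then all components are certified if and only if $G$ is empty and each $Z_i$ is almost surely a function of its own likelihood ratio. If $G$ has an arrow, some component is lost.*

For independent Gaussian components, a change of mean alone certifies a component. A change of variance does not, although both satisfy interventional discrepancy.

**Misspecified graphs.** The same methods determine what a good fit says about the graph.

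**Proposition 4.7.** *Consider single-node interventions, none declared perfect, and let the fits use a DAG $G'$ in place of $G$. If $G$ is contained in the transitive closure of $G'$, then $\inf\Delta=0$. The converse holds if Asm. 4.1 holds at every node and each node has an intervention that changes its marginal law.*

In particular, a simple chain through any causal order of $G$ fits the data arbitrarily well.

### 4.2 Special Case: ICA with interventions on the components

**Fat-hand interventions.** Let $G$ be empty and let the targets be arbitrary. Write $J_i$ for the intersection of all target sets containing $i$, with $J_i=[d]$ if there is none.

**Proposition 4.8.** *Let $A\subsetneq[d]$. If $A\not\supseteq J_i$, then $A$ loses $Z_i$. If $A\supseteq J_i$ and every target set containing $i$ reveals $Z_i$, then $A$ certifies $Z_i$.*

With $d-1$ single-node interventions, the remaining component is identifiable [24, Prop. 4.6], but it is lost. Certifying all components takes $d$ single-node interventions, and $d$ interventions on distinct nodes with injective ratios suffice.

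ICA with auxiliary variables corresponds to $\tau_k=[d]$ for all $k\ge1$. It is identifiable from $2d+1$ sufficiently variable regimes [12]. Approximately, however, this model imposes no constraint at all.

**Proposition 4.9.** *Let $p^0,\dots,p^K$ be any continuous positive densities on $\mathbb R^d$, and let $\tau_k=[d]$ for $k\ge1$. There is a good sequence of smooth fits with independent components such that $\mathbb E[h(Z)\mid W_2,\dots,W_d]\to\mathbb E\,h(Z)$ in $L^2$ for all $h\in L^2(p^0)$.*

This is an approximate version, for any finite number of environments, of the classical fact that a single distribution always has a nonlinear ICA solution [11]. Known sparse targets thus do more than reduce the number of datasets. With nonparametric sources, they are what makes certification possible.

## 5 Related Work

**Exact identifiability.** Two perfect interventions per node identify nonparametric models even when the graph is unknown [22, 23]. Surrounded nodes were introduced by Varıcı et al. [21]. Jin and Syrgkanis [13] showed that they describe the exact ambiguity under sufficiently many imperfect single-node interventions. General environments and blocks of variables are treated in [2, 16, 17, 27], and intersections of identified blocks appear in [26]. These results assume equal distributions, and Thm. 4.2 shows that the criteria change without that assumption.

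**Approximate identifiability.** The closest work is by Nielsen et al. [18]. They show that softmax models close in Kullback–Leibler divergence can have representations far from linearly equivalent. We study generative models with interventions, allow every nonlinear read-out, and characterize which variables survive. Positive results are available for linear mixing [1, 15], for mixing close to a local isometry [5], and on compact or complexity-bounded classes [7, 25]. Ours place no such restriction on the fit. Their starting point, classification between environments, goes back to [10].

**Origins of the constructions.** Hiding one continuous variable in the fine digits of another is the device behind the hardness theorem of Shah and Peters [19]. One-time pads were analysed by Shannon [20], and routing them through networks is the subject of secure network coding [6]. Modular sums along an open path are familiar from completeness proofs for d-separation [8]. Parent-dependent measure-preserving maps, which underlie the converse in Thm. 4.2(ii), are what a lemma of Brehmer et al. [3] excludes for exact scalar models. The approximation by diffeomorphisms rests on [4, 9].

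## 6 Discussion

**Limitations.** **(i) Notion of recovery:** Certification says that $W_i$ determines $Z_i$ approximately. It does not say that the read-out is monotone, or that $W_i$ contains nothing else. **(ii) Complexity:** We do not bound the derivatives or sizes of the spurious fits, and we do not claim that gradient descent finds them. They need not lie in a fixed parametric family, such as the linear Gaussian one in the main experiments of [24]. **(iii) Open cases:** We do not decide every node for which the criterion holds but Asm. 4.1 fails. Non-ancestral sets in Thm. 4.2(ii), and general fat-hand designs on non-empty graphs, also remain open.

**The role of the known graph.** With one perfect intervention per node, the exact guarantee of CauCA is the same for every graph. For approximate fits, the graph determines which components the likelihood secures. When an estimator reliably recovers a lost component, its success must come from a further preference among models, such as bounded complexity or the bias of the optimizer.

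---

# Appendix

**Overview.** App. A.1 contains the lemmata for certification, and App. A.2 those for spurious fits. App. A.3 proves Thm. 4.2. App. A.4 proves the remaining statements.

## A Proofs

The gap is invariant under a common bijection of the observations, so we take $f=\mathrm{id}$. A fit then has data densities $\hat p^k=(q^k\circ\varphi)\,|\det\nabla\varphi|$, and $\hat\Pi_I$ denotes $\Pi_I$ computed from these. Unless stated otherwise, test functions $h$ and read-outs take values in $[0,1]$. We write $\|\cdot\|_p$ for the $L^2$ norm under a density $p$.

### A.1 Lemmata for certification

**Lemma A.1.** *For every set $I$ of regimes and every $k\in I$,*
$$\mathbb E_{p^k}\|\Pi_I-\hat\Pi_I\|_{\ell^1}^2\le2\Delta.\tag{2}$$
*If $Z_i$ is almost surely a function of $\Pi_I$, and $\hat\Pi_I$ is a function of $W_B$ for every fit, then $B$ certifies $Z_i$. In particular, if $\tau$ reveals $Z_i$, then $\bigcup_{j\in\tau}F_j$ certifies $Z_i$.*

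*Proof.* Put $s=\sum_{l\in I}p^l$ and $\hat s=\sum_{l\in I}\hat p^l$. The chain rule gives
$$\Delta\ge\int s\log\frac s{\hat s}+\int s\,\mathrm{KL}(\Pi_I\|\hat\Pi_I).$$
The first term is nonnegative because $s$ and $\hat s$ have equal mass. Pinsker's inequality and $s\ge p^k$ give (2).

Along a good sequence, $\hat\Pi_I\to\Pi_I$ in $p^k$-probability, hence in $p^0$-probability, since the two measures are equivalent. Given $h$ and $\epsilon>0$, choose a continuous $u$ from the simplex to $[0,1]$ with $\|h(Z_i)-u(\Pi_I)\|_{p^0}\le\epsilon$. Then $u(\hat\Pi_I)$ is a function of $W_B$ whose limiting error is at most $\epsilon$.

For the last claim take $I=\{0\}\cup\{k:\tau_k=\tau\}$. The Jacobian and all mechanisms outside $\tau$ cancel in $\hat\Pi_I$. ∎

**Lemma A.2.** *Suppose the interventions are single-node, or $G$ is empty (in which case take $T=\emptyset$). If $B_1$ and $B_2$ certify $Z_i$, and $B$ separates them in $H$, then $B$ certifies $Z_i$. In particular, the intersection of two certifying sets that are ancestral in $H$ is certifying.*

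*Proof.* For each $j\in T$ choose a declared perfect regime $k(j)$ with target $j$. Define
$$p^*=p^0\prod_{j\in T}\frac{p^{k(j)}}{p^0},\qquad \hat p^*=\hat p^0\prod_{j\in T}\frac{\hat p^{k(j)}}{\hat p^0}.$$
These are the densities obtained by performing the chosen interventions simultaneously. Both therefore integrate to one, and under $\hat p^*$ the law of $W$ factorizes according to $H$.

Along a good sequence, $\hat p^k\to p^k$ in $L^1$ for each $k$. Every subsequence thus has a further subsequence on which $\hat p^*\to p^*$ almost everywhere. By Scheffé's lemma $\hat p^*\to p^*$ in $L^1$, so
$$\eta:=\big\|\sqrt{p^*}-\sqrt{\hat p^*}\big\|_{L^2(dz)}\to0 .$$
For any $|g|\le1$, the triangle inequality gives $\big|\|g\|_{p^*}-\|g\|_{\hat p^*}\big|\le\eta$.

Let $U_1,U_2$ be functions of $W_{B_1},W_{B_2}$, and let $N=\mathrm{An}_H(B_1\cup B_2)$. Put $U=\mathbb E_{\hat p^*}[U_1\mid W_{B\cap N}]$. By (1), $U_1$ and $U_2$ are conditionally independent under $\hat p^*$, so $\|U_1-U\|_{\hat p^*}\le\|U_1-U_2\|_{\hat p^*}$. Changing measure twice gives
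$$\|h-U\|_{p^*}\le2\|h-U_1\|_{p^*}+\|h-U_2\|_{p^*}+2\eta.\tag{3}$$
For uniformly bounded functions, convergence in $L^2(p^0)$ and in $L^2(p^*)$ are equivalent. Choosing $U_1,U_2\to h$ proves the first claim.

If $B_1,B_2$ are ancestral, the $H$-family of each node in $B_1\cup B_2$ lies within one of them. Hence $B_1\cap B_2$ separates them. ∎

### A.2 Lemmata for spurious fits

In this subsection $p^0,\dots,p^K$ may be any continuous positive densities, and the fits may use any fixed DAG and design. Put
$$\mu=\frac1{K+1}\sum_kp^k,\qquad\rho^k=p^k/\mu\le K+1 .$$
We use two published results.

- **Greene and Shiohama [9].** For any two smooth positive probability densities on $\mathbb R^d$, some $C^\infty$-diffeomorphism of $\mathbb R^d$ pushes one to the other.
- **Brenier and Gangbo [4].** For $d\ge2$, every Borel map of $[0,1]^d$ that preserves Lebesgue measure is an $L^2$ limit of measure-preserving $C^\infty$-diffeomorphisms of the cube.

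**Lemma A.3.** *Let $\alpha,\beta$ be smooth positive probability densities on $\mathbb R^d$. Let $\Gamma,\Gamma'$ be Borel maps into a finite set, with $\Gamma_*\alpha$ and $\Gamma'_*\beta$ at total variation distance less than $\theta$. Then some $C^\infty$-diffeomorphism $\varphi$ satisfies $\varphi_*\alpha=\beta$ and $\alpha(\Gamma'\circ\varphi\ne\Gamma)<\theta$.*

*Proof.* By [9] we may take both spaces to be the open unit cube with Lebesgue measure. Change $\Gamma$ on a set of measure less than $\theta$ so that the two laws agree. Borel sets of equal Lebesgue measure are isomorphic modulo null sets. Hence there is a measure-preserving $\psi$ with $\Gamma'\circ\psi=\Gamma$ almost everywhere.

Take diffeomorphisms $\psi_n\to\psi$ from [4]. Approximate the indicators of the level sets of $\Gamma'$ in $L^1$ by continuous functions. Since all the maps preserve measure, it follows that $\Gamma'\circ\psi_n\to\Gamma'\circ\psi$ in measure. Take $\varphi=\psi_n$ for large $n$. ∎

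A *finite model* consists of two objects. The first is a CBN $(S^k)$ on finite alphabets $\mathcal Y_j$ of size at least two, with the graph and design of the fits. The second is a randomized encoder $Y\sim\kappa(\cdot\mid Z)$. Let $\nu$ be the law of $Y$ when $Z\sim\mu$. We require $S^k(y)>0$ whenever $\nu(y)>0$, and define
$$D=\sum_k\mathbb E_{Z\sim\mu}\Big[\rho^k(Z)\log\frac{\rho^k(Z)\,\nu(Y)}{S^k(Y)}\Big].\tag{4}$$

**Lemma A.4 (Diffeomorphisms imitate randomized encoders).** *Fix a finite model, a set $A\subsetneq[d]$, a finite set $\mathcal H$ of test functions, and $\epsilon>0$. There is a smooth fit with $\Delta\le D+\epsilon$ and*
$$\mathrm{err}(h\mid W_A)^2\ge\mathrm{err}(h\mid Y_A)^2-\epsilon\qquad(h\in\mathcal H).$$

*Proof.* Each of the following steps costs an arbitrarily small amount in both inequalities.

*Step 1: positivity.* With $a^k(y)=\int\kappa(y\mid z)p^k(z)\,dz$, we have
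$$D=\sum_k\int p^k\log\rho^k+(K+1)\sum_y\nu(y)\log\nu(y)-\sum_{k,y}a^k(y)\log S^k(y).$$
First perturb the mechanisms, respecting the design, so that all are positive and each intervened mechanism differs from the unintervened one. Then mix $\kappa$ with a small multiple of the uniform distribution, so that $\nu>0$. By the formula, $D$ changes arbitrarily little. So does $\mathrm{err}(h\mid Y_A)^2$, which is an infimum of expectations of losses in $[0,1]$.

*Step 2: analytic mechanisms.* Regard each $\mathcal Y_j$ as a set of integers. Let $\gamma$ be the $\mathcal N(0,\sigma^2)$ density, and put
$$b_j(w_j)=\sum_{y_j}\gamma(w_j-y_j),\qquad\chi_j(y_j\mid w_j)=\frac{\gamma(w_j-y_j)}{b_j(w_j)}.$$
With parents and families taken in the graph of the fits, define
$$q^k_j(w_j\mid w_{\mathrm{pa}(j)})=b_j(w_j)\sum_{y_{F_j}}S^k_j(y_j\mid y_{\mathrm{pa}(j)})\prod_{l\in F_j}\chi_l(y_l\mid w_l).$$
These are positive analytic conditional densities that obey the design.

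Let $V=Y+\sigma\zeta$, with $\zeta$ an independent standard Gaussian vector. Clearly $\mathrm{err}(h\mid V_A)\ge\mathrm{err}(h\mid Y_A)$. When $Z\sim\mu$, the density of $V$ is
$$\nu_\sigma(w)=\Big(\prod_jb_j(w_j)\Big)\sum_y\nu(y)\prod_l\chi_l(y_l\mid w_l).$$
In $\lambda^k=\log(\nu_\sigma/q^k)$ the factors $b_j$ cancel, leaving weighted averages of fixed positive numbers. So $\lambda^k$ is bounded uniformly in $w$ and $\sigma$. Moreover $\lambda^k(y+\sigma\zeta)\to\log(\nu(y)/S^k(y))$ as $\sigma\to0$. By dominated convergence,
$$\sum_k\mathbb E_\mu\big[\rho^k(Z)\big(\log\rho^k(Z)+\lambda^k(V)\big)\big]\longrightarrow D.\tag{5}$$

Fix a small $\sigma$. For $j\in\tau_k$ we then have $q_j^k\neq q_j^0$. Their ratio must depend on $w_j$, since otherwise normalization would force it to be one. By analyticity, $\partial_{w_j}\log(q^k_j/q^0_j)\ne0$ almost everywhere.

*Step 3: removing the randomness.* Fix $j_0\notin A$ and a small $\theta>0$. Constants in $O(\theta)$ depend only on $K$ and $\max_k\sup|\lambda^k|$. We use three objects:

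- a smooth positive probability density $\mu'$ with $|\log(\mu'/\mu)|\le\theta$, obtained by uniformly approximating $\log\mu$ and normalizing;
- a finite-valued Borel map $\Gamma(z)$ such that each $\rho^k$ and each $h\in\mathcal H$ varies by at most $\theta$ on each level set;
- the map $\pi(w)$ that rounds $w_{j_0}$ down to a multiple of $\theta$ and keeps all other coordinates.

Let $Z\sim\mu$. Given $\pi(V)$, the variable $V_{j_0}$ has a continuous law. Its conditional rank is therefore uniform and independent of $\pi(V)$. Use this rank to sample from the conditional law of $\Gamma(Z)$ given $\pi(V)$. This defines a Borel map $\Gamma'$ with
$$\big(\Gamma'(V),\pi(V)\big)\overset{d}{=}\big(\Gamma(Z),\pi(V)\big).$$

In particular $\Gamma'_*\nu_\sigma=\Gamma_*\mu$, which is within $O(\theta)$ of $\Gamma_*\mu'$. Lemma A.3 gives $\varphi$ with $\varphi_*\mu'=\nu_\sigma$ and $\mu'(\Gamma'\circ\varphi\ne\Gamma)=O(\theta)$. Consequently, for $Z\sim\mu$ and $W=\varphi(Z)$,
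$$d_{\mathrm{TV}}\Big(\big(\Gamma(Z),\pi(W)\big),\ \big(\Gamma(Z),\pi(V)\big)\Big)=O(\theta).\tag{6}$$

Consider the smooth fit with encoder $\varphi$ and mechanisms $q_j^k$. Since $|\det\nabla\varphi|=\mu'/(\nu_\sigma\circ\varphi)$, we have $\hat p^k=\mu'e^{-\lambda^k\circ\varphi}$. Thus
$$\Delta=\sum_k\mathbb E_\mu\big[\rho^k(Z)\big(\log\rho^k(Z)+\lambda^k(W)\big)\big]+O(\theta).$$
In the terms containing $\lambda^k$, replace $\rho^k$ by a function of $\Gamma$, replace $\lambda^k$ by $\lambda^k\circ\pi$, and apply (6). This shows that $\Delta$ differs from the left side of (5) by
$$O\Big(\theta+\max_k\int|\lambda^k-\lambda^k\circ\pi|\,\nu_\sigma\Big).$$
The bound tends to zero with $\theta$, because $\lambda^k$ is bounded and continuous.

Finally, $\pi$ keeps the coordinates in $A$. Hence (6) gives, uniformly over all read-outs $g$,
$$\mathbb E_\mu\big[\rho^0(Z)\,(h(Z)-g(W_A))^2\big]=\mathbb E_\mu\big[\rho^0(Z)\,(h(Z)-g(V_A))^2\big]+O(\theta).$$
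Taking the infimum over $g$ finishes the proof. ∎

**Grids and codes.** Fix increasing homeomorphisms $\Phi_j:\mathbb R\to(0,1)$. For $n\ge2$ let $C_j(z)=\lfloor n\Phi_j(z_j)\rfloor\in\mathbb Z_n$. We need positive distributions $s^k$ on $\mathbb Z_n^d$ such that, as $n\to\infty$,
$$\frac{s^k(C(z))}{\mu(C=C(z))}\to\rho^k(z)\quad\text{uniformly on compact sets.}\tag{7}$$

If $(p^k)$ is a CBN, choose a point in each grid interval. Let $s_j^k$ give each interval its probability under $p^k_j$, with the parents set to their chosen points. Then $s^k=\prod_js^k_j$ is a finite CBN with the same graph and design. For general densities, let $s^k$ be the law of $C(Z)$ under $p^k$. In both cases (7) follows from continuity and positivity, since the cells meeting a compact set shrink uniformly.

A *code* is a finite CBN $(S^k)$, with the graph and design of the fits, such that $S^k$ is the law of $Y=e(C,\xi)$ for $C\sim s^k$. Here $\xi$ is a vector of independent uniform *keys* in $\mathbb Z_n$, independent of $C$. The map $e$ must not depend on $k$, and $C$ must be recoverable from $Y$.

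**Lemma A.5.** *Let $A\subsetneq[d]$ and $B\subseteq[d]$. Suppose that for every $n$ there is a code in which the law of $Y_A$ given $C$ depends only on $C_B$. Then some good sequence of smooth fits satisfies $\liminf\mathrm{err}(h\mid W_A)\ge\mathrm{err}(h\mid Z_B)$ for all $h\in L^2(p^0)$.*

*Proof.* Let $0<\delta<1$. Choose a compact set $\Omega$ with $p^k(\Omega^c)\le\delta$ for all $k$. Choose $n$ so that the logarithms of the two sides of (7) differ by at most $\delta$ on $\Omega$.

Add a symbol $*$ to every alphabet of the code. Each mechanism now outputs $*$ with probability $\delta$. Otherwise it acts as before, reading any starred parent as a fixed ordinary symbol. This preserves the design. Encode $z\in\Omega$ as $e(C(z),\xi)$, and encode $z\notin\Omega$ as $(*,\dots,*)$. This defines a finite model.

Suppose $z\in\Omega$ lies in cell $x$ and is encoded as $y$. Put $\omega=\Pr(e(x,\xi)=y)$. Since $y$ determines $x$,
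$$\nu(y)\le\mu(C=x)\,\omega,\qquad S^k(y)=(1-\delta)^ds^k(x)\,\omega .$$
The logarithm in (4) is therefore at most $\delta-d\log(1-\delta)$. Outside $\Omega$ it is at most $\log((K+1)\delta^{-d})$, because the all-star state has probability $\delta^d$. Hence
$$D\le(K+1)\Big[\delta-d\log(1-\delta)+\delta\log\big((K+1)\delta^{-d}\big)\Big],$$
which tends to zero with $\delta$.

The variable $e(C(Z),\xi)_A$ is independent of $Z$ given $Z_B$. It equals $Y_A$ except with probability at most $\delta$. Thus $\mathrm{err}(h\mid Y_A)^2\ge\mathrm{err}(h\mid Z_B)^2-\delta$ for each test function $h$.

Choose test functions $h_1,h_2,\dots$ whose affine images are dense in $L^2(p^0)$. For each $m\ge2$, apply Lemma A.4 with $\delta=\epsilon=1/m$ and $\mathcal H=\{h_1,\dots,h_m\}$. This gives a good sequence with the required inequality for each $h_l$. The inequality extends to all $h$, because $h\mapsto\mathrm{err}(h\mid V)$ is a seminorm that vanishes on constants and is bounded by $\|h\|_{p^0}$. ∎

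### A.3 Proof of Theorem 4.2

**Certification.** By Asm. 4.1 and Lemma A.1, $F_c$ certifies $Z_i$ for each $c\in\overline{\mathrm{ch}}(i)$. In case (i), apply Lemma A.2 to $F_i$ and $F_c$. In case (ii), supersets of certifying sets are certifying, so each $\mathrm{An}_H(F_c)$ certifies $Z_i$. By Lemma A.2 so does their intersection, and hence so does $A$.

**Loss.** By Lemma A.5 it suffices to build codes in which the law of $Y_A$ given $C$ depends only on $C_{A\setminus\{i\}}$. If $i\notin A$, take $Y=C$. Assume from now on that $i\in A$.

In the codes below, node $j$ recovers $C_{\mathrm{pa}(j)}$ from $Y_{\mathrm{pa}(j)}$, draws $C_j$ from $s^k_j$, draws its own keys, and stores the listed items. If several parents hold the same item, it is read from the one with the smallest index. The mechanisms are thus defined for all parent values. Only $s_j^k$ depends on the regime, so the targets are respected.

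Three things must be checked in each case: that the children of $i$ can recover $C_i$, that declared perfect interventions remain perfect, and that $Y_A$ hides $C_i$.

*Case (i).* Since $i\notin T$, we have $\mathrm{An}_H(F_i\cup F_c)=\mathrm{An}_H(F_c)$ for each $c\in\overline{\mathrm{ch}}(i)$. The criterion fails, so the moral graph of this set contains a path from $F_i$ to $F_c$ that avoids $A$. Take a shortest one, $v_0,\dots,v_m$. The path and the keys below depend on $c$, which we suppress in the notation.

Since $i\in A$, we have $v_0\in\mathrm{pa}(i)$. We also have $v_m\in\mathrm{pa}(c)$. For $c=i$ this holds because $m=0$. For a child $c$, note that $c\notin F_i$ and that all neighbours of $c$ in this moral graph lie in $F_c$. A shortest path therefore stops before reaching $c$.

For $1\le t\le m$, choose $u_t\in\mathrm{An}_H(F_c)$ whose $H$-family contains $v_{t-1}$ and $v_t$. Then $u_t\notin T$, because its $H$-family has at least two elements. Also $u_t\ne c$, because otherwise $v_{t-1}\in F_c$ and the path would not be shortest.

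Every node $j\ne i$ stores $C_j$. In addition, for each $c\in\overline{\mathrm{ch}}(i)$:

- node $v_t$ draws and stores a fresh key $\xi_t$, for $0\le t\le m$;
- node $u_t$ computes and stores $\xi_t-\xi_{t-1}$, and all its $H$-descendants copy this difference, for $1\le t\le m$;
- node $i$ stores the ciphertext $C_i+\xi_0$.

Each $u_t$ is a parent of $c$ in $G$, or an $H$-ancestor of such a parent. So a child $c$ sees all its differences, together with $\xi_m$ and its ciphertext. It can therefore compute $\xi_0$ and then $C_i$. The ciphertext for $c=i$ ensures that $Y$ determines $C$ even when $i$ has no children.

Nodes in $T$ have no $H$-parents, so they store only their own value and fresh keys. Their declared perfect interventions remain independent of the parents.

No $v_t$ lies in $A$. Hence $Y_A$ is a function of $C_{A\setminus\{i\}}$ and of the vectors
$$(C_i+\xi_0,\ \xi_1-\xi_0,\ \dots,\ \xi_m-\xi_{m-1}),$$
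one for each $c$. For fixed $C$, these vectors are a bijective image of the keys. They are therefore jointly uniform and independent of $C$, as required.

*Case (ii).* Let $\Phi_i$ be the distribution function of the declared perfect intervention on $i$. Then $C_i$ is uniform under that intervention.

Choose $v\in\bigcap_c\mathrm{An}_H(F_c)$ with $v\notin A$. Every node $j\ne i$ stores $C_j$. Node $v$ also draws and stores a key $\xi$, and all its $H$-descendants copy the key. Node $i$ stores only $C_i+\xi$.

Since $v\in\mathrm{An}_H(F_i)\setminus\{i\}$, it is a proper ancestor of $i$ in $G$. So $v\ne c$ for every $c\in\overline{\mathrm{ch}}(i)$, and $v\in\mathrm{An}_H(F_c)$ implies that some parent of $c$ holds the key. Thus $i$ can encrypt, its children can decrypt, and $Y$ determines $C$.

No node of $T$ copies the key. Under the declared perfect intervention on $i$, the value $C_i+\xi$ is uniform for every value of the parents. All declarations are therefore respected.

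Because $A$ is ancestral in $H$ and $v\notin A$, no member of $A$ holds the key. Hence $Y_A=(C_{A\setminus\{i\}},C_i+\xi)$, and its last entry is independent of $C$. ∎

### A.4 Proofs of the remaining statements

**Proof of Corollary 4.3.** (i) Here $H=G$ and $A=\{i\}$. The criterion holds with $c=i$ exactly when $i$ is a root. Now let $c$ be a child of $i$.

Suppose some $a\in\mathrm{anc}(i)$ has a directed path to $c$ that avoids $i$. Together with a directed path from $a$ to a parent of $i$, it connects $F_i$ to $F_c$ in the moral graph while avoiding $i$. So separation fails.

Suppose instead that $c$ is unconfounded. Let $B=\overline{\mathrm{anc}}(c)\setminus\overline{\mathrm{anc}}(i)$. Each node of $B$ has a directed path to $c$ that avoids $i$, so none of its parents lies in $\mathrm{anc}(i)$. The family of every node in $\overline{\mathrm{anc}}(c)$ therefore lies within $\overline{\mathrm{anc}}(i)$ or within $B\cup\{i\}$. These two sets contain $F_i$ and $F_c$ respectively and meet only in $i$. So $\{i\}$ separates $F_i$ from $F_c$.

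(ii) Here $H$ has no arrows, so every set is ancestral and $\mathrm{An}_H(F_c)=F_c$. The case $A=[d]$ is trivial because $\varphi$ is invertible. ∎

**Proof of Proposition 4.4.** (i) Let $I$ consist of the two regimes. Then $\Pi_I$ determines $Z_i$, and $\hat\Pi_I$ is a function of $W_i$. Apply Lemma A.1.

(ii) In (3) we have $p^*=p^0$ and $\eta^2\le\mathrm{KL}(p^0\|\hat p^0)\le\Delta$. Take $U_1=u_i(\hat\Pi_{I_i})$ and $U_2=u_c(\hat\Pi_{I_c})$, which are functions of $W_{F_i}$ and $W_{F_c}$. By (2), each is within $L\sqrt{2\Delta}$ of $h(Z_i)$ in $L^2(p^0)$. ∎

**Proof of Proposition 4.5.** Start from the finite model built in the proof of Lemma A.5 for the code $Y=C$. Write $\rho=(\rho^k)_k$. Before encoding, replace $Z$ by a fresh draw $Z'$ from the conditional law of $\mu$ given $\rho=\rho(Z)$.

When $Z\sim\mu$, we have $Z'\sim\mu$ and $\rho(Z')=\rho(Z)$ almost surely. The joint law of $(\rho(Z),Y)$ is therefore unchanged, and so are $\nu$ and $D$. The new encoder depends on $Z$ only through $\rho(Z)$, which generates the same $\sigma$-field as $(r_1,\dots,r_K)$. Hence $\mathrm{err}(h\mid Y_A)\ge\mathrm{err}(h\mid r_1,\dots,r_K)$. Conclude as in the last paragraph of the proof of Lemma A.5. ∎

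**Proof of Corollary 4.6.** If $G$ has an arrow, it has a node with a parent and no children. That node is surrounded, so its component is lost by Thm. 4.2(ii).

Let $G$ be empty. If $Z_i$ is a function of its own ratio, Lemma A.1 certifies it. Conversely, if $Z_i$ is certified, Prop. 4.5 makes it a function of all the ratios. By independence of the components, it is then a function of its own ratio. ∎

**Proof of Proposition 4.7.** Suppose $G$ is contained in the transitive closure of $G'$. Let $Y_j$ store $C_j$ and the values of all $G'$-ancestors of $j$. The $G'$-parents of $j$ jointly hold the values of these ancestors, which include its $G$-parents. This is a code for $G'$, and Lemma A.5 with $A=B=\emptyset$ gives a good sequence.

Conversely, suppose a good sequence exists, $i\to c$ in $G$, and $i$ is not an ancestor of $c$ in $G'$. Choose a regime $k$ with target $i$ and a test function $h$ with $\mathbb E_{p^k}h(Z_i)\ne\mathbb E_{p^0}h(Z_i)$.

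The proof of Lemma A.1 applies to fits with graph $G'$. It gives read-outs $U$, depending only on the coordinates of $W$ in the $G'$-family of $c$, that converge to $h(Z_i)$ in probability under both $p^0$ and $p^k$. That family contains neither $i$ nor a $G'$-descendant of $i$, so $\mathbb E_{\hat p^k}U=\mathbb E_{\hat p^0}U$. Since $\hat p^l\to p^l$ in $L^1$ for all $l$, passing to the limit contradicts the choice of $h$. ∎

**Proof of Proposition 4.8.** If $A\supseteq J_i$, then $J_i\neq[d]$, so some target set contains $i$. Each such set certifies $Z_i$ by Lemma A.1. Their intersection does so by Lemma A.2.

Now suppose $A\not\supseteq J_i$. If $i\notin A$, use the code $Y=C$. Otherwise choose $v\in J_i\setminus A$. Let $Y_v=(C_v,C_i)$, let $Y_i$ be constant, and let $Y_j=C_j$ for all other $j$. Every regime that targets $i$ also targets $v$, so this is a code. In both cases $Y_A$ is a function of $C_{A\setminus\{i\}}$, and Lemma A.5 applies. ∎

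**Proof of Proposition 4.9.** Let $s^k$ be the law of $C(Z)$ under $p^k$. Put $Y_1=C$ and let $Y_2,\dots,Y_d$ be constant. These variables are independent, and node 1 is targeted in every regime $k\ge1$. So this is a code for the empty graph. Apply Lemma A.5 with $A=\{2,\dots,d\}$ and $B=\emptyset$. ∎
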